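\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rmax}{\rho_{c_{\max}}}
\newcommand{\rmin}{\rho_{c_{\min}}}
\newcommand{\R}{\mathbb{R}}

\title{The Exact Mapping Between the Concordance Correlation Coefficient\\ and Every $L_p$ Norm of the Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pandit and Schuller found the range of the concordance correlation coefficient ($\rho_c$) at a given mean square error ($MSE$). They left two problems open for $p\neq2$: the true span of the $\{L_p,\rho_c\}$ pairs, and that of the $\{L_2,\rho_c\}$ pairs at a fixed $L_p$. We solve both, for every real $p>0$ and every non-constant gold standard of length $N\ge3$. At a given $L_p$, the values of $\rho_c$ fill an interval, and both ends are attained on explicit one-parameter families of errors. The upper boundary has a parametric equation for $p<2$ and for $p\ge3$, and the threshold $3$ cannot be lowered. For the mean absolute error we obtain elementary formulae. When $L_p$ and $MSE$ are both given, we determine the attainable set exactly. It is an interval whenever the effective number of errors lies in $[2,N-1]$. Outside this window it can break into exponentially many pieces, and deciding membership is NP-hard. The span nevertheless has no discontinuities and no enclosed voids.
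\end{abstract}

\noindent\textbf{Keywords:} Concordance, $L_p$ norms, Mean absolute error, Attainable region, Sharp bounds

\section{Introduction}

Regression models are often trained to reduce an $L_p$ norm of their errors, and then ranked by their agreement with a gold standard. It is therefore useful to know exactly what the first number says about the second.

\subsection{Literature survey: $\rho_c$ and the error norms}

For sequences $X$ and $Y$, the coefficient of \citet{lin} is
$\rho_c=2\sigma_{XY}/(\sigma_X^2+\sigma_Y^2+(\mu_X-\mu_Y)^2)$.
Throughout, $G=(g_i)_1^N$ is a non-constant gold standard with $N\ge3$, and the prediction is $G+e$. We write
\[
z_i:=g_i-\mu_G,\qquad s:=\|z\|_2=\sqrt N\sigma_G,\qquad
L_p:=\|e\|_p=\Big(\sum_i|e_i|^p\Big)^{1/p}\quad(0<p<\infty).
\]
The covariance of $G$ and $G+e$ is $(s^2+\ip ze)/N$. Hence the mapping of \citet[Theorem 1]{ps} takes the form
\begin{equation}\label{eq:map}
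\rho_c(e)=\frac{2\ip z{z+e}}{s^2+\|z+e\|_2^2}=\Phi\big(\|e\|_2,\ip ze\big),
\qquad \Phi(\ell,c):=\frac{2(s^2+c)}{\ell^2+2(s^2+c)} .
\end{equation}
For $\ell>0$, the function $\Phi(\ell,\cdot)$ is strictly increasing on $[-s\ell,\infty)$. Their main result (Theorems 2 and 3) is the sharp range
\begin{equation}\label{eq:ps}
\frac{2(1-\mathtt x)}{1+(1-\mathtt x)^2}\le\rho_c\le\frac{2(1+\mathtt x)}{1+(1+\mathtt x)^2},
\qquad \mathtt x:=\frac{L_2}{s}=\frac{\sqrt{MSE}}{\sigma_G}.
\end{equation}

For $p\ne2$ they combine \eqref{eq:ps} with H\"older's inequality, and point out that the resulting region is too large. For even $p$ they derive a coupled system of stationarity equations, which they solve only for $p=2$. Their Sections 6 and 10 leave open the true spans in the $(L_p,\rho_c)$ plane and, at a fixed $L_p$, in the $(L_2,\rho_c)$ plane. They ask in particular about parametric equations, shape, voids and discontinuities.

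The recent review of \citet{vallejos} reports the $MSE$ result, and we know of no later solution of either problem. Maximum agreement prediction \citep{kim} concerns a different question, namely the best $\rho_c$ within a class of predictors.

\subsection{Literature survey: Vectors with two prescribed norms}

By \eqref{eq:map}, fixing $L_p$ and $L_2$ leaves a linear function on the intersection of two spheres. Maximising it is the sparseness projection of \citet{hoyer}. For $p=1$ that maximum is well understood \citep{thom,liu}. For general $p$, \citet{theis} propose an iterative method, and \citet{won} treat the related projection onto an $L_p$ ball. We borrow from this literature the use of sorting and of coordinatewise multiplier equations. Here we need all the values of the linear function, so we must find its extremes on every connected component.

To find the components, we first prove connectedness among sorted vectors and then glue by reflections. This strategy comes from the theory of Vandermonde varieties, due to Arnold, Givental and Kostov; see \citet{basu} and \citet{acevedo}. We also use the standard first- and second-order necessary conditions for constrained optima \citep[Chapter 12]{nw}. At a local maximum of a $C^2$ problem with independent equality constraint gradients, these say that a Lagrangian is stationary and that its Hessian is negative semidefinite on the tangent space.

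\section{Main contributions and organisation}

Section~\ref{sec:general} constructs one-parameter families of errors, called profiles. In Section~\ref{sec:span} we use them to extend \eqref{eq:ps} from $p=2$ to every $p>0$, with both bounds attained for every gold standard (Theorem~\ref{thm:main}). This answers the first open problem.

Section~\ref{sec:explicit} gives parametric equations of the boundary. In particular, it identifies a global maximiser of $\rho_c$ for every $p\ge3$, and so for every even $p\ge4$, although this problem is not convex. It also gives formulae for the mean absolute error ($MAE$).

Section~\ref{sec:joint} answers the second open problem (Theorems~\ref{thm:joint} and~\ref{thm:voids}), and Section~\ref{sec:concl} concludes. Two longer proofs and some consistency checks are in the appendices.

\section{The mapping between the errors and $\rho_c$ for a general $p$}\label{sec:general}

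From now on $p\ne2$. Let $a_1\ge\dots\ge a_N\ge0$ be the numbers $|z_i|$ in sorted order. Applying one signed permutation to both $z$ and $e$ changes neither \eqref{eq:map} nor any $L_p$. We may thus replace $z$ by $a$, and we state all optimal errors in these coordinates. To convert back, give the $i$th error to the sample with the $i$th largest absolute deviation, and change its sign if that deviation is negative.

\subsection{Errors with a given $\rho_c$}

The non-zero level sets of $\rho_c$ are spheres of Apollonius. The function
\[
r(D):=\frac{D-s^2}{D+s^2}
\]
is an increasing bijection from $(0,\infty)$ onto $(-1,1)$.

\begin{lemma}\label{lem:sphere}
Let $D>0$, $D\ne s^2$. Then $\rho_c(e)=r(D)$ if and only if $e=\frac{2s^2}{D-s^2}\,v$ with $\|v-z\|_2^2=D$.
\end{lemma}

\begin{proof}
Put $\kappa=(1-r(D))/r(D)=2s^2/(D-s^2)$. By \eqref{eq:map}, $\rho_c(e)=r(D)$ means $\|e\|_2^2=2\kappa(s^2+\ip ze)$. With $e=\kappa v$, this reads $\|v-z\|_2^2=s^2+2s^2/\kappa=D$.
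\end{proof}

\subsection{The effective number of errors}

For $e\ne0$, put $w_i=e_i^2/\|e\|_2^2$ and
\[
\nu(e):=\Big(\frac{\|e\|_p}{\|e\|_2}\Big)^{\frac{2p}{2-p}}=\Big(\sum_iw_i^{p/2}\Big)^{\frac2{2-p}},
\qquad \Lambda_n:=\{x\in\R^N:\|x\|_2=1,\ \nu(x)=n\}.
\]
This is the diversity number of \citet{hill}, of order $p/2$, for the probability vector $w$. We call it the effective number of errors, and also regard it as a function of $w$. At a fixed $L_p$, prescribing $\nu$ is the same as prescribing $MSE$.

\begin{lemma}\label{lem:nu}
On the probability simplex, $\nu$ is a strictly increasing function of a strictly concave function. If $w$ has $k$ non-zero entries, then $1\le\nu\le k$, with $\nu=k$ exactly when these entries are equal. Moreover, $\nu$ strictly increases along the segment from $w$ to the barycentre. It strictly decreases along the segment from $w$ to the vertex of a largest coordinate of $w$.
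\end{lemma}

\begin{proof}
The function $\varphi(x)=\operatorname{sign}(2-p)\,x^{p/2}$ is strictly concave, and $\nu$ is a strictly increasing function of $F(w)=\sum_i\varphi(w_i)$. By symmetry and strict concavity, the maximum of $F$ on any face is attained only at its barycentre, and the minimum is attained at the vertices. This gives all claims but the last. If $w_1$ is a largest coordinate, the initial derivative of $F$ towards the first vertex is
\[
\sum_{i\ge2,\ w_i>0}w_i\big(\varphi'(w_1)-\varphi'(w_i)\big)\le0 .
\]
Strict concavity now gives the last claim.
\end{proof}

\subsection{Extremal error profiles}

For Section~\ref{sec:span} we need the next definition only with $b=a$. Negative entries and an unsorted first entry are used in Section~\ref{sec:joint}.

\begin{definition}\label{def:profile}
Let $b\in\R^N$ satisfy $b_2\ge\dots\ge b_N$. For $2\le k\le N$ and $0<\tau<1$, put
\[
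f(x)=(b_1-\beta)x+\beta x^{p-1},\qquad \beta=\frac{b_k-b_1\tau}{\tau^{p-1}-\tau}.
\]
This is the only linear combination of $x$ and $x^{p-1}$ with $f(1)=b_1$ and $f(\tau)=b_k$. A \emph{$(k,\tau)$-profile} of $b$ is a vector
$u=(1,u_2,\dots,u_{k-1},\tau,0,\dots,0)$
such that, for $1<i<k$,
\begin{equation}\label{eq:profile}
u_i\in[\tau,1],\qquad f(u_i)=b_i,\qquad\text{and}\quad f'(u_i)\ge0\ \text{ if }\ b_i\le b_{i-1}.
\end{equation}
If $f$ is constant, we replace \eqref{eq:profile} by $u_i=1$. The $N$ \emph{flat} vectors $(1,\dots,1,0,\dots,0)$ also count as profiles. The set of all profiles of $b$ is denoted by $\mathcal U(b)$.
\end{definition}

There are at most two $(k,\tau)$-profiles, and \emph{exactly one if $b_1\ge b_2$}. To see this, suppose that $f$ is not constant. Then $f'$ is strictly monotone or a non-zero constant. So $f$ takes each value at most twice, and at most once where $f'\ge0$. This gives both upper bounds.

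For existence when $b_1\ge b_2$, note that $f(\tau)\le b_i\le f(1)$. If $b_i>f(\tau)$, take the smallest root of $f=b_i$ in $[\tau,1]$. If $b_i<f(1)$, take the largest. Otherwise $f(\tau)=f(1)$, so $f'$ changes sign in $(\tau,1)$ and one of the endpoints works.

\begin{lemma}\label{lem:profile}
Let $b_2\ge\dots\ge b_N$. Let $x$ be a local maximiser of $\ip b\cdot$ on $\Lambda_n$ with $x_1\ge\dots\ge x_N\ge0$. Then some $u\in\mathcal U(b)$ satisfies $\nu(u)=n$ and $\ip bu/\|u\|_2=\ip bx$. If $p>1$ and no $b_i$ is zero, then $u$ can be taken flat or with $k=N$.
\end{lemma}

\begin{proof}
Let $k$ be the number of positive entries of $x$, and put $u=x/x_1$ and $\tau=u_k$. If $\tau=1$, then $u$ is flat and we are done. Suppose $\tau<1$, and vary only the first $k$ coordinates. The constraints fix $\sum x_i^2$ and $\sum x_i^p$. Their gradients are independent, since $x_1\ne x_k$ and $p\ne2$.

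After rescaling by $x_1$, the optimality conditions give a linear combination $f$ of the functions $x$ and $x^{p-1}$ such that
\[
f(u_i)=b_i\quad(i\le k),\qquad \sum_{i\le k}f'(u_i)\eta_i^2\ge0\quad\text{for every tangent vector }\eta .
\]
This $f$ is the function in Definition~\ref{def:profile}. If $u_i=u_j$ for distinct $i,j\le k$, the difference of the $i$th and $j$th coordinate vectors is tangent. Hence
\begin{equation}\label{eq:tie}
u_i=u_j\implies f'(u_i)\ge0 .
\end{equation}

Now let $1<i<k$ and $b_i\le b_{i-1}$, and suppose that $f'(u_i)<0$. As $f'$ is monotone, $f$ is strictly decreasing on $[u_i,\infty)$ or on $(0,u_i]$. In the first case, $u_{i-1}\ge u_i$ and $f(u_{i-1})\ge f(u_i)$ force $u_{i-1}=u_i$. In the second, $u_{i+1}\le u_i$ and $f(u_{i+1})\le f(u_i)$ force $u_{i+1}=u_i$. Both contradict \eqref{eq:tie}. So $u$ is a profile if $f$ is not constant.

If $f$ is constant, then $b_1=\dots=b_k$, and either $b_1=0$ or $p=1$. In both cases $\ip b\cdot$ equals $b_1\sqrt n$ at every non-negative point of $\Lambda_n$ supported on the first $k$ coordinates. By the intermediate value theorem, some $(1,\dots,1,\tau',0,\dots,0)$ with $0<\tau'\le1$ and $\lceil n\rceil\le k$ non-zero entries has $\nu=n$. This vector is the required profile.

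Finally, for $p>1$ the constraints are $C^1$ in all $N$ coordinates. If $\tau<1$, the multiplier rule then also gives $b_i=f(0)=0$ for $i>k$. When no $b_i$ is zero, this forces $k=N$, and $f$ is not constant.
\end{proof}

\section{The true span of the $\{L_p,\rho_c\}$ pairs}\label{sec:span}

The first problem is the following.

\medskip
\noindent\textit{For a gold standard $G$, an exponent $p$ and a value $L_p=t>0$, determine every attainable $\rho_c$, together with errors that attain the extreme values.}

\begin{theorem}\label{thm:main}
At $L_p=t$, the attainable values of $\rho_c$ form exactly the interval $[\rmin(t),\rmax(t)]$, where
\begin{equation}\label{eq:main}
\rmax(t)=\max_{u\in\mathcal U(a)}\Phi\Big(\frac{t\|u\|_2}{\|u\|_p},\frac{t\ip au}{\|u\|_p}\Big),\qquad
\rmin(t)=\min_{u\in\mathcal U(a)}\Phi\Big(\frac{t\|u\|_2}{\|u\|_p},-\frac{t\ip au}{\|u\|_p}\Big).
\end{equation}
The ends are attained by $e=tu/\|u\|_p$ and $e=-tu/\|u\|_p$, for the respective optimal profiles $u$. Both ends are continuous in $t$, and they have the following shape.
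\begin{enumerate}
\item[(a)] $\rmax$ decreases strictly from $1$ to $0$ on $(0,\infty)$.
\item[(b)] $\rmin$ decreases strictly from $1$ to $-1$ on $(0,2\|z\|_p]$, and increases strictly from $-1$ to $0$ on $[2\|z\|_p,\infty)$.
\item[(c)] $\rmin(t)>0$ if and only if $t<s^2/\|z\|_{p^*}$. Here $p^*=p/(p-1)$ for $p>1$, and $p^*=\infty$ for $p\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\{\|e\|_p=t\}$ is compact and connected, so its image under $\rho_c$ is a closed interval. The ends are continuous in $t$, since $(t,x)\mapsto\rho_c(tx)$ is continuous and $\{\|x\|_p=1\}$ is compact.

Let $\|e\|_p=t$ and $n=\nu(e)$. The set $\Lambda_n$ is invariant under signed permutations. By the rearrangement inequality, $\ip a\cdot$ therefore has a sorted non-negative maximiser on it. Lemma~\ref{lem:profile} gives $u\in\mathcal U(a)$ with $\nu(u)=n$ and
\[
|\ip ae|/\|e\|_2\le\ip au/\|u\|_2 .
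\]
The vector $e^*=tu/\|u\|_p$ has the same $L_p$ and $L_2$ as $e$. Monotonicity of $\Phi(\ell,\cdot)$ yields $\rho_c(-e^*)\le\rho_c(e)\le\rho_c(e^*)$. Taking $e$ to be a maximiser, and then a minimiser, proves \eqref{eq:main}.

By \eqref{eq:map}, the gradient of $\rho_c$ vanishes only if $z=\rho_c\cdot(z+e)$. Substituting this back into \eqref{eq:map} gives $\rho_c^2=1$. So the only critical points are $e=0$, with value $1$, and $e=-2z$, with value $-1$. Also, $\rho_c(e)\to0$ as $e\to\infty$, and large multiples of $z$ and $-z$ give positive and negative values respectively.

It follows that $\rho_c$ has a positive maximum on $\{\|e\|_p\ge t\}$, which no interior point attains. This proves (a). For $t\le2\|z\|_p$, no interior point attains the minimum on $\{\|e\|_p\le t\}$. For $t\ge2\|z\|_p$, there is a negative minimum on $\{\|e\|_p\ge t\}$, and no interior point attains it. This proves (b).

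Finally, $\rho_c$ has the sign of $s^2+\ip ze$, whose minimum at $L_p=t$ is $s^2-t\|z\|_{p^*}$. For $p\ge1$ this is H\"older's inequality. For $p<1$ it follows from $\|e\|_1\le\|e\|_p$, with equality for a single non-zero error. This proves (c).
\end{proof}

\begin{remark}\label{rem:branches}\leavevmode
\begin{itemize}
\item Since $a$ is sorted, $\mathcal U(a)$ consists of $N-1$ families in the single variable $\tau$, together with the flat vectors. The same families serve both bounds and every $t$. If $p>1$ and no $g_i$ equals $\mu_G$, the family $k=N$ and the flat vectors suffice.
\item An error $L_p=t_1$ guarantees a higher $\rho_c$ than an error $L_p=t_2$ exactly when $\rmin(t_1)>\rmax(t_2)$.
\item We call the two parts in (b) the \emph{falling} and \emph{rising} branches. Fix $r\in(-1,1)$. By (a) and (b), the smallest $L_p$ compatible with $\rho_c=r$ gives the point of height $r$ on the falling branch. The largest gives the point of height $r$ on the graph of $\rmax$ if $r>0$, and on the rising branch if $r<0$.
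\end{itemize}
\end{remark}

\section{$\rho_c$ optimisation in explicit form, given $L_p$}\label{sec:explicit}

We now remove the remaining optimisation in \eqref{eq:main} for large ranges of $p$.

\subsection{Parametric equation of $\rmax$}

For $y>0$, put
\[
\lambda=\frac{y}{(a_1+y)^{p-1}},\qquad h(x)=x-\lambda x^{p-1},\qquad v_1=a_1+y,
\]
so that $h(v_1)=a_1$. For $i\ge2$, let $v_i$ solve $h(v_i)=a_i$. We take the unique positive root if $p<2$, and the smallest non-negative root if $p>2$. Define
\begin{equation}\label{eq:curve}
D(y):=\|v-a\|_2^2,\qquad
\Gamma(y):=\left(\frac{2s^2\|v\|_p}{|D(y)-s^2|},\ \frac{D(y)-s^2}{D(y)+s^2}\right)\quad\text{if }D(y)\ne s^2 .
\end{equation}
By Lemma~\ref{lem:sphere}, $\Gamma(y)$ is the pair $(L_p,\rho_c)$ of the error $e=2s^2v/(D(y)-s^2)$. The next lemma is proved in Appendix~\ref{app:mono}.

\begin{lemma}\label{lem:mono}
If $p\ge3$, then $D$ is injective on $\{y:D(y)>s^2\}$.
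\end{lemma}

\begin{theorem}\label{thm:max}\leavevmode
\begin{enumerate}
\item[(a)] If $p<2$ or $p\ge3$, then $\Gamma$ maps $\{y:D(y)>s^2\}$ bijectively onto the graph of $\rmax$.
\item[(b)] If $p<2$, then $\Gamma$ maps $\{y:D(y)<s^2\}$ bijectively onto the graph of $\rmin$ over $t>2\|z\|_p$.
\item[(c)] If $2<p<3$, the image of $\{y:D(y)>s^2\}$ contains the graph of $\rmax$. For each such $p$, there is a gold standard for which the image also has a point strictly below the graph.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sphere} and Remark~\ref{rem:branches}, the task is to maximise $\|v\|_p$ on each sphere $\|v-a\|_2^2=D$.

Let $p<2$. The equation for $v_i$ is $v_i^{2-p}(1-a_i/v_i)=\lambda$, whose left side increases from $0$ to $\infty$ on $(a_i,\infty)$. Also, $\lambda$ increases from $0$ to $\infty$ with $y$. Hence $D(y)$ is an increasing bijection of $(0,\infty)$. For $x>0$, the function
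\[
x\mapsto\frac\lambda p|x|^p-\frac12(x-a_i)^2
\]
has derivative $x(\lambda x^{p-2}+a_i/x-1)$, and the bracket is strictly decreasing. Replacing $x$ by $|x|$ never lowers the function, so $v_i$ is its global maximiser. Summing over $i$ shows that $v$ maximises $\|\cdot\|_p$ on its sphere. This proves (b), and (a) for $p<2$.

Let $p>2$, and let $v=a+d$ be a maximiser on a sphere with $D>0$. Replacing $d_i$ by $|d_i|$ does not lower $\|v\|_p$. Nor does sorting $d$ in decreasing order afterwards, by convexity of $x^p$. So we may assume $d_1\ge\dots\ge d_N\ge0$. The multiplier rule gives $d_i=\lambda v_i^{p-1}$ with $\lambda>0$, that is, $h(v_i)=a_i$.

The second-order condition is $\sum_ih'(v_i)\eta_i^2\ge0$ on the hyperplane $\eta\perp d$. Thus at most one $h'(v_i)$ is negative. As $h'$ decreases and $v_1$ is largest, $h'(v_i)\ge0$ for $i\ge2$. Each such $v_i$ is therefore the smallest non-negative root, and $v$ is the vector belonging to $y=d_1$. This proves the containment in (c). For $p\ge3$, Lemma~\ref{lem:mono} says that each value $D>s^2$ belongs to only one $y$, which completes (a).

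For the rest of (c), take $N$ even and $z_i=\pm1$, and let $y=1/(p-2)>1$. Then $1+y$ is the maximum point of $h$, so every $v_i$ equals $1+y$, and $D=Ny^2>s^2$. The vector $(1+\sqrt N y,1,\dots,1)$ lies on the same sphere. Its $p$-norm is larger once $N^{p/2}y^p>N(1+y)^p$, which holds for large $N$.
\end{proof}

\subsection{Parametric equation of the falling branch of $\rmin$}

\begin{theorem}\label{thm:min}
Let $p>2$. For $\lambda\in\R$, let $u_i$ be the largest non-negative root of $x^{p-1}=\lambda x+a_i$, and put
\[
D=\sum_iu_i^{2p-2},\qquad\theta=\frac{2s^2}{\|u\|_p^p+\ip au}.
\]
Then $(\theta\|u\|_p,\,r(D))$ traces the graph of $\rmin$ over $0<t<2\|z\|_p$, and $e=-\theta u$ attains the minimum. If $1<p<2$, the same formulae with $\lambda\le0$ trace the part of this graph where $\rmin\le0$.
\end{theorem}

\begin{proof}
Put $B=\lambda\|u\|_2^2+2\ip au$. The equations for the $u_i$ give $B=\|u\|_p^p+\ip au=2s^2/\theta$, and $D=\|\lambda u+a\|_2^2=s^2+\lambda B$. Hence $r(D)/(1-r(D))=\lambda/\theta$. By \eqref{eq:map},
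\[
\rho_c(-\theta x)=r(D)\iff\lambda\|x\|_2^2+2\ip ax=B .
\]
The number $u_i$ is the global maximiser of $\xi\mapsto\lambda\xi^2+2a_i\xi-\frac2p|\xi|^p$. Indeed, it suffices to consider $\xi\ge0$, where the derivative is positive on $(0,u_i)$ and negative on $(u_i,\infty)$. Summing over $i$ gives $\|x\|_p\ge\|u\|_p$ on the level set above. By Remark~\ref{rem:branches}, the point lies on the falling branch.

Finally, $D$ is continuous and increasing in $\lambda$. It tends to $0$ as $\lambda\to-\infty$ and equals $s^2$ at $\lambda=0$. For $p>2$, it tends to $\infty$ as $\lambda\to\infty$. So every claimed height occurs.
\end{proof}

\subsection{The range of $\rho_c$, given $MAE$}

\begin{theorem}\label{thm:mae}
Let $p=1$, $m=MAE=t/N$, $\delta=\frac1N\sum_i|g_i-\mu_G|$ and $W_\pm=\sqrt{\sigma_G^2\pm2m\delta+m^2}$. Then
\[
\rmax=\frac{(\sigma_G+W_+)^2-m^2}{(\sigma_G+W_+)^2+m^2},\qquad
\rmin=\begin{cases}
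\dfrac{2(s^2-a_1t)}{t^2+2(s^2-a_1t)},& t\le s^2/a_1,\\[3mm]
-\dfrac{Q(\theta)}{2s^2-Q(\theta)},& s^2/a_1<t<2N\delta,\\[3mm]
\dfrac{(\sigma_G-W_-)^2-m^2}{(\sigma_G-W_-)^2+m^2},& t\ge2N\delta .
\end{cases}
\]
Here $Q(\theta)=\sum_i(a_i^2-\theta^2)_+$, and $\theta$ is the unique solution in $(0,a_1)$ of the piecewise quadratic equation $t\,Q(\theta)=2s^2\sum_i(a_i-\theta)_+$.
\end{theorem}

\begin{proof}
In \eqref{eq:curve} we now have $v_i=a_i+y$ and $D=Ny^2$. Therefore
\[
m\,|y^2-\sigma_G^2|=2\sigma_G^2(\delta+y),\qquad\rho_c=\frac{y^2-\sigma_G^2}{y^2+\sigma_G^2}.
\]
For $y>\sigma_G$ the solution is $y=\sigma_G(W_++\sigma_G)/m$, and for $y<\sigma_G$ it is $y=\sigma_G(W_--\sigma_G)/m$. Theorem~\ref{thm:max} gives $\rmax$ and the third case. At $t=2N\delta$ the formula gives $-1$, as it should.

In the first case, every $e$ with $\|e\|_1=t$ satisfies $s^2+\ip ae\ge s^2-a_1t\ge0$ and $\|e\|_2\le t$. So $\rho_c(e)\ge\Phi(t,-a_1t)$, with equality at $e=(-t,0,\dots,0)$.

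In the second case, the usual soft threshold $v_i=(a_i-\theta)_+$ minimises $(x-a_i)^2+2\theta|x|$. Hence $v$ has the least $1$-norm on the sphere $\|v-a\|_2^2=s^2-Q(\theta)$. This squared radius increases strictly from $0$ to $s^2$ as $\theta$ runs through $(0,a_1)$. By Lemma~\ref{lem:sphere} and Remark~\ref{rem:branches}, the points $\big(2s^2\|v\|_1/Q,\,-Q/(2s^2-Q)\big)$ trace the part of the falling branch with $-1<\rho_c<0$ exactly once.
\end{proof}

\begin{remark}
Take a balanced binary gold standard with $N=100$ and $MAE=\sigma_G/2$. The bounds of \citet[Section 5]{ps} allow every $\rho_c\in[-1,\frac{12}{13}]$. The true range is $[\frac1{26},\frac{12}{13}]$, so a positive concordance is guaranteed.
\end{remark}

\section{The true span of the $\{L_2,\rho_c\}$ pairs, given $L_p$}\label{sec:joint}

The second problem is the following.

\medskip
\noindent\textit{For a gold standard $G$ and a value $L_p=t>0$, determine the set $\mathcal S_t=\{(\|e\|_2,\rho_c(e)):\|e\|_p=t\}$, and decide whether it has voids or discontinuities.}
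\medskip

By \eqref{eq:map} and the definition of $\nu$,
\begin{equation}\label{eq:St}
\mathcal S_t=\big\{\big(\ell,\Phi(\ell,\ell\gamma)\big):\ \ell=t\,n^{\frac12-\frac1p},\ 1\le n\le N,\ \gamma\in I_n\big\},
\qquad I_n:=\{\ip zx:x\in\Lambda_n\}.
\end{equation}
The values of $\rho_c$ at a given $L_p$ and $MSE$ are thus the image of $I_n$ under an increasing homeomorphism.

\subsection{The attainable $\rho_c$, given both $L_p$ and $MSE$}

The next lemma is proved in Appendix~\ref{app:comp}.

\begin{lemma}\label{lem:comp}
If $2\le n\le N-1$, then $\Lambda_n$ is connected. If $n<2$, its components are its intersections with the $2N$ open cones $\{x:\varepsilon x_j>|x_i|\text{ for all }i\ne j\}$, where $\varepsilon=\pm1$. If $n>N-1$, its components are its intersections with the $2^N$ open orthants.
\end{lemma}

For $\varepsilon=\pm1$, let $b^{j,\varepsilon}=(\varepsilon a_j,a_1,\dots,a_{j-1},a_{j+1},\dots,a_N)$. For $\varepsilon\in\{\pm1\}^N$, let $b^\varepsilon$ be $(\varepsilon_ia_i)_1^N$ sorted in decreasing order. For $b=a$ and for these vectors, put
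\[
H(b,n):=\max\Big\{\frac{\ip bu}{\|u\|_2}:u\in\mathcal U(b),\ \nu(u)=n\Big\}.
\]
The proof below shows that these maxima exist.

\begin{theorem}\label{thm:joint}
The span $\mathcal S_t$ is given by \eqref{eq:St}, with
\[
I_n=\begin{cases}
\displaystyle\bigcup_{j=1}^N\ \bigcup_{\varepsilon=\pm1}\big[-H(b^{j,-\varepsilon},n),\,H(b^{j,\varepsilon},n)\big],&1\le n<2,\\[4mm]
\big[-H(a,n),\,H(a,n)\big],&2\le n\le N-1,\\[2mm]
\displaystyle\bigcup_{\varepsilon\in\{\pm1\}^N}\big[-H(b^{-\varepsilon},n),\,H(b^{\varepsilon},n)\big],&N-1<n\le N.
\end{cases}
\]
\end{theorem}

\begin{proof}
Each component $K$ of $\Lambda_n$ is compact and connected. Its image under $\ip a\cdot$ is therefore the interval from $-\max_{-K}\ip a\cdot$ to $\max_K\ip a\cdot$. It remains to compute the maximum on each component. By Lemma~\ref{lem:comp}, a signed permutation turns this into the maximisation of $\ip b\cdot$ on a standard component $K_0$:
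\begin{itemize}
\item for $n<2$, $K_0=\{x\in\Lambda_n:x_1>|x_i|\text{ for all }i\ge2\}$ and $b=b^{j,\varepsilon}$;
\item for $2\le n\le N-1$, $K_0=\Lambda_n$ and $b=a$;
\item for $n>N-1$, $K_0=\{x\in\Lambda_n:x_i>0\text{ for all }i\}$ and $b=b^\varepsilon$.
\end{itemize}
These sets are invariant, respectively, under signed permutations of the last $N-1$ coordinates, under all signed permutations, and under all permutations. In each case the rearrangement inequality gives a maximiser with $x_1\ge\dots\ge x_N\ge0$. It is a local maximiser on $\Lambda_n$, because $K_0$ is open in $\Lambda_n$. By Lemma~\ref{lem:profile}, some profile with $\nu=n$ attains the same value.

Conversely, let $u$ be any profile with $\nu(u)=n$. It is non-negative and its first entry is a largest one, so $u/\|u\|_2\in K_0$ by Lemma~\ref{lem:comp}. Hence the maximum on $K_0$ is $H(b,n)$.
\end{proof}

\subsection{Voids and discontinuities}

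\begin{theorem}\label{thm:voids}\leavevmode
\begin{enumerate}
\item[(a)] $\mathcal S_t$ is compact and path-connected. The set $I_n$ depends continuously on $n\in[1,N]$ in the Hausdorff metric.
\item[(b)] $\mathcal S_t$ encloses no void: its complement in $\R^2$ has no bounded component.
\item[(c)] For every gold standard, $I_n$ is disconnected for all $n$ close enough to $1$ or to $N$. For $G=(1,2,4,\dots,2^{N-2},1-2^{N-1})$, it has at least $2^N-1$ components for all $n$ close enough to $N$.
\item[(d)] For $p=1$ and a balanced binary gold standard, $I_n$ is an interval if and only if $2\le n\le N-1$.
\item[(e)] For every fixed $p\ne2$, it is NP-hard to decide whether given rational values of $L_p^p$, $MSE$ and $\rho_c$ can occur together for a given integer gold standard.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The span is a continuous image of $\{\|e\|_p=t\}$. Let $n_j\to n$ in $[1,N]$. Every limit of points of the sets $\Lambda_{n_j}$ lies in $\Lambda_n$. Conversely, let $x\in\Lambda_n$, and move $w=(x_i^2)$ along the two segments of Lemma~\ref{lem:nu}, keeping the signs of $x$. This gives a path through $x$ on which $\nu$ increases strictly and continuously from $1$ to $N$. Its points with $\nu=n_j$ converge to $x$. By compactness, $\Lambda_{n_j}\to\Lambda_n$ in the Hausdorff metric, and so $I_{n_j}\to I_n$.

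(b) Let $(\ell,r)\notin\mathcal S_t$. If $\ell\le0$, or if $r$ lies outside $[\Phi(\ell,-s\ell),\Phi(\ell,s\ell)]$, a vertical ray from this point avoids $\mathcal S_t$. Otherwise $r=\Phi(\ell,\ell\gamma)$ for some $|\gamma|\le s$. The curve $\ell'\mapsto(\ell',\Phi(\ell',\ell'\gamma))$, $\ell'>0$, meets $\mathcal S_t$ exactly when
\[
\ell'\in\big\{t/\|x\|_p:\ \|x\|_2=1,\ \ip zx=\gamma\big\}.
\]
Here $x$ ranges over a point or a sphere of dimension $N-2\ge1$, so this set is an interval. It does not contain $\ell$. Following the curve away from that interval, we avoid $\mathcal S_t$ and leave the vertical strip between $t$ and $tN^{1/2-1/p}$. This strip contains $\mathcal S_t$, so our point lies in an unbounded component.

(c) The sets $I_1=\{\pm z_i\}$ and $I_N=\{N^{-1/2}\sum_i\varepsilon_iz_i:\varepsilon\in\{\pm1\}^N\}$ are finite, and each has at least two points. By (a), a nearby $I_n$ has at least as many components as the finite set has points. Since $\sum_iz_i=0$, we have
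\begin{equation}\label{eq:subset}
\sum_i\varepsilon_iz_i=2\sum_{i:\,\varepsilon_i=1}z_i .
\end{equation}
For the stated $G$, we have $z=G$. Its subset sums are all the $2^N-1$ integers of absolute value less than $2^{N-1}$.

(d) After scaling, $a=(1,\dots,1)$, and $\|x\|_1=\sqrt n$ on $\Lambda_n$. If $\sum_ix_i=0$, then $\max_i|x_i|\le\sqrt n/2$, and so $1=\|x\|_2^2\le n/2$. Thus for $n<2$, the non-empty symmetric set $I_n$ misses $0$. For $n>N-1$, the positive orthant contributes only the value $\sqrt n$. The other components contribute a compact set of strictly smaller values. In both cases $I_n$ is disconnected. Theorem~\ref{thm:joint} covers the remaining $n$.

(e) We reduce from \textsc{Subset Sum}, which is NP-complete \citep{karp}: given positive integers $c_1,\dots,c_{N-1}$ and $T$, does some subset of the $c_i$ sum to $T$? Take $G=(c_1,\dots,c_{N-1},-\sum_ic_i)$. Ask for $L_p^p=N$, $MSE=1$ and the rational value $\rho_c=\Phi(\sqrt N,2T)$. By Lemma~\ref{lem:nu}, the first two conditions say that $e\in\{\pm1\}^N$. By \eqref{eq:subset}, the third then says that the entries of $G$ with $e_i=1$ sum to $T$. A subset with a positive sum cannot contain the last entry of $G$. So the two questions have the same answer.
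\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item The upper and lower boundaries of $\mathcal S_t$ are continuous. The gaps between them are notches that open towards the two extreme values of $MSE$, and none reaches the window $2\le\nu\le N-1$. By (d), this window cannot be widened in general.
\item Given $MSE$ alone, every $\rho_c$ between two attainable values is attainable. The same is true given $L_p$ alone. By (c), this can fail when both are given, whatever the gold standard.
\end{itemize}
\end{remark}

\section{Concluding remarks}\label{sec:concl}

The sharp range of $\rho_c$, previously known at a given $MSE$, is now known at a given $L_p$ for every $p>0$. So is the attainable set when both quantities are given. The errors proportional to $g_i-\mu_G$, which are extremal for $p=2$, are replaced by the profiles of Definition~\ref{def:profile}.

Some parts of the boundary still involve the optimisation over $(k,\tau)$ in \eqref{eq:main}. These are $\rmax$ for $2<p<3$, the rising branch for $p>2$, the falling branch for $p<1$, and its positive part for $1<p<2$. The formula is exact there, but we do not claim a closed form or a unique optimal parameter. The same applies to $H(b,n)$.

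\appendix

\section{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

\begin{proof}
Put $q=p-1\ge2$ and $d_i=v_i-a_i=\lambda v_i^q$, so that $d_1=y$. Indices with $a_i=0$ have $v_i=d_i=0$ and are omitted. Let $\xi_i=v_i/d_i$, so that $h'(v_i)=1-q/\xi_i$.

For $i\ge2$, $v_i$ is the smallest root, so $h'(v_i)\ge0$. Thus $\xi_i\ge q\ge2$ and $d_i\le a_i$. Consequently, $D(y)>s^2$ forces $y>a_1$.

Suppose from now on that $y>a_1$. Then $1<\xi_1<2$ and $h'(v_1)<0$. So $\max h>a_1$, and hence $h'(v_i)>0$ and $\xi_i>q$ for $i\ge2$. Also,
\[
\frac{\mathrm d\log\lambda}{\mathrm dy}=\frac{1-q/\xi_1}{y}<0 .
\]
All the $d_i$ are therefore differentiable functions of $\lambda$. Differentiating $d_i=\lambda(a_i+d_i)^q$ gives $\lambda\,\mathrm dd_i/\mathrm d\lambda=d_i\xi_i/(\xi_i-q)$. Define
\[
P(\xi)=(\xi-2)(\xi-q),\qquad\omega_i=d_i^2\,\xi_i\,|\xi_i-2| .
\]
All $P(\xi_i)$ and $\omega_i$ are positive. Using $a_i=d_i(\xi_i-1)$, we obtain
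\begin{equation}\label{eq:two}
D-s^2=\omega_1-\sum_{i\ge2}\omega_i,\qquad
\frac\lambda2\,\frac{\mathrm dD}{\mathrm d\lambda}=-\frac{\omega_1}{P(\xi_1)}+\sum_{i\ge2}\frac{\omega_i}{P(\xi_i)} .
\end{equation}

We claim that $P(\xi_i)\ge P(\xi_1)$ for $i\ge2$. Let $\chi(\xi)=(\xi-1)\xi^{-q/(q-1)}$. Since $1/\xi_i=\lambda v_i^{q-1}$, we have $\chi(\xi_i)=\lambda^{1/(q-1)}a_i$. In particular, $\chi(\xi_i)\le\chi(\xi_1)$. Moreover,
\[
(\log\chi)'(\xi)=\frac{q-\xi}{(q-1)\,\xi(\xi-1)} .
\]
For $0<x<q-1$, the absolute value of this derivative is larger at $q-x$ than at $q+x$. Integrating away from $q$ gives $\chi(q+x)>\chi(q-x)$. With $x=q-\xi_1$, this yields
\[
\chi(2q-\xi_1)>\chi(\xi_1)\ge\chi(\xi_i).
\]
As $\chi$ decreases on $[q,\infty)$, we get $\xi_i+\xi_1>2q\ge q+2$. Therefore
\[
P(\xi_i)-P(\xi_1)=(\xi_i-\xi_1)(\xi_i+\xi_1-q-2)>0,
\]
as claimed.

By \eqref{eq:two},
\[
\frac\lambda2\,\frac{\mathrm dD}{\mathrm d\lambda}\le-\frac{D-s^2}{P(\xi_1)} .
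\]
Since $\lambda$ decreases with $y$, we have $D'(y)>0$ wherever $D(y)>s^2$. Once $D$ exceeds $s^2$, it thus increases strictly for all larger $y$.
\end{proof}

\section{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

\begin{proof}
Let $C=\{x\in\Lambda_n:x_1\ge\dots\ge x_N\ge0\}$. Through $w_i=x_i^2$, this is the level set $\{\nu=n\}$ in the simplex $\Delta$ of sorted probability vectors. The vertices of $\Delta$ are $w^{(k)}=(\frac1k,\dots,\frac1k,0,\dots,0)$, and $\nu(w^{(k)})=k$.

We first show that $C$ is non-empty and connected. For $n=N$ it is a point. For $n<N$, project $C$ from $w^{(N)}$ onto the opposite facet $\Delta'$. By Lemma~\ref{lem:nu}, $\nu$ decreases strictly along each ray from $w^{(N)}$. So the projection is a continuous bijection onto $\{w\in\Delta':\nu(w)\le n\}$, and a homeomorphism by compactness. By Lemma~\ref{lem:nu} again, this set is star-shaped about $w^{(1)}$.

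The facet opposite $w^{(k)}$ is $\{w_k=w_{k+1}\}$ for $k<N$, and $\{w_N=0\}$ for $k=N$. By Lemma~\ref{lem:nu}, the range of $\nu$ on this facet is
\[
[2,N]\ \text{ if }k=1,\qquad[1,N]\ \text{ if }1<k<N,\qquad[1,N-1]\ \text{ if }k=N .
\]
Let $R_k$ exchange $x_k$ and $x_{k+1}$ for $k<N$, and let $R_N$ change the sign of $x_N$. If $n$ lies in the $k$th range, then $R_k$ fixes a point of $C$. In that case $gC$ meets $gR_kC$ for every signed permutation $g$. Hence the union of the images of $C$, under the group generated by these $R_k$, is connected.

If $2\le n\le N-1$, this group contains all signed permutations, and the union is $\Lambda_n$.

If $n<2$, the group consists of the signed permutations of $x_2,\dots,x_N$. As $C$ misses the first facet, the union is $\{x\in\Lambda_n:x_1>|x_i|\text{ for all }i\ge2\}$.

If $n>N-1$, the group consists of all permutations. As $C$ misses the last facet, the union is $\{x\in\Lambda_n:x_i>0\text{ for all }i\}$.

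In the last two cases, the distinct images of the union under signed permutations are disjoint, connected and open in $\Lambda_n$, and they cover it. They are therefore its components.
\end{proof}

\section{Consistency checks}

\paragraph{The case $p=2$.} Here $h(v_i)=a_i$ gives $v=(1+\sqrt D/s)a$. For $D>s^2$, the first coordinate in \eqref{eq:curve} gives $\mathtt x=L_2/s=2s/(\sqrt D-s)$. Then $1+\mathtt x=(\sqrt D+s)/(\sqrt D-s)$, and the upper bound in \eqref{eq:ps} equals $(D-s^2)/(D+s^2)$. This is the second coordinate in \eqref{eq:curve}.

\paragraph{A balanced binary gold standard, $p=1$.} Here $\delta=\sigma_G$ and $W_+=\sigma_G+m$. Theorem~\ref{thm:mae} then gives the upper bound in \eqref{eq:ps} with $\mathtt x=m/\sigma_G$. This is expected, since errors proportional to $z$ have $MAE=\sqrt{MSE}$.

\paragraph{A balanced binary gold standard, $p=3$.} For $a_i=1$ and $y>1$, we have $v_i=1+1/y$ for $i\ge2$, and $D=y^2+(N-1)/y^2$. This function is not monotone on $(1,\infty)$. It exceeds $s^2=N$ exactly when $y^2>N-1$, and it is increasing there, in agreement with Lemma~\ref{lem:mono}.

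\begin{thebibliography}{99}

\bibitem[Acevedo et al.(2023)]{acevedo}
J.~Acevedo, G.~Blekherman, S.~Debus and C.~Riener. The wonderful geometry of the Vandermonde map. arXiv:2303.09512, 2023.

\bibitem[Basu and Riener(2018)]{basu}
S.~Basu and C.~Riener. Vandermonde varieties, mirrored spaces, and the cohomology of symmetric semi-algebraic sets. arXiv:1812.10994, 2018.

\bibitem[Hill(1973)]{hill}
M.~O. Hill. Diversity and evenness: a unifying notation and its consequences. \emph{Ecology}, 54:427--432, 1973.

\bibitem[Hoyer(2004)]{hoyer}
P.~O. Hoyer. Non-negative matrix factorization with sparseness constraints. \emph{Journal of Machine Learning Research}, 5:1457--1469, 2004.

\bibitem[Karp(1972)]{karp}
R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem[Kim et al.(2023)]{kim}
T.~Kim, G.~Luta, M.~Bottai, P.~Chauss\'e, G.~Doros and E.~A. Pe\~na. Maximum agreement linear prediction via the concordance correlation coefficient. arXiv:2304.04221, 2023.

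\bibitem[Lin(1989)]{lin}
L.~I.-K. Lin. A concordance correlation coefficient to evaluate reproducibility. \emph{Biometrics}, 45:255--268, 1989.

\bibitem[Liu et al.(2019)]{liu}
H.~Liu, H.~Wang and M.~Song. A unified approach for projections onto the intersection of $\ell_1$ and $\ell_2$ balls or spheres. arXiv:1911.03946, 2019.

\bibitem[Nocedal and Wright(2006)]{nw}
J.~Nocedal and S.~J. Wright. \emph{Numerical Optimization}. Springer, second edition, 2006.

\bibitem[Pandit and Schuller(2019)]{ps}
V.~Pandit and B.~Schuller. The many-to-many mapping between the concordance correlation coefficient and the mean square error. arXiv:1902.05180, 2019.

\bibitem[Theis and Tanaka(2006)]{theis}
F.~J. Theis and T.~Tanaka. Sparseness by iterative projections onto spheres. In \emph{Proceedings of ICASSP}, 2006.

\bibitem[Thom and Palm(2013)]{thom}
M.~Thom and G.~Palm. Efficient sparseness-enforcing projections. arXiv:1303.5259, 2013.

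\bibitem[Vallejos(2026)]{vallejos}
R.~Vallejos. Agreement coefficients for continuous variables: a review. arXiv:2604.22965, 2026.

\bibitem[Won et al.(2022)]{won}
J.-H. Won, K.~Lange and J.~Xu. A unified analysis of convex and non-convex $\ell_p$-ball projection problems. arXiv:2203.00564, 2022.

\end{thebibliography}
\end{document}
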